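# Hard Linear Tilts for a Deterministic Global Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

The algorithm of Breiman and Cutler finds the maximum of a function of $m$ variables to within $\epsilon$, and it can take on the order of $\epsilon^{-m/2}$ evaluations. We fix any continuously differentiable $f$ satisfying their one-sided curvature bound, and ask for which vectors $a$ the algorithm is slow on $f(x)+a'x$. Over any ball of such tilts, the root mean square number of evaluations is $O(\log(1/\epsilon))$. The tilts whose upper growth exponent in $1/\epsilon$ is at least $(k+\theta)/2\le m/2$, with $k$ an integer and $0\le\theta<1$, form a set of Hausdorff dimension at most $m-k-2\theta/(1+\theta)$. When the curvature constant is positive, examples show that no method which certifies its answer can improve the logarithm, replace the square by a higher power, or lower the dimension.

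## 1. Introduction

We are concerned with the cost of maximizing a function $f$ over a compact set $X\subset\mathbb R^m$ of diameter $D>0$. The function is continuously differentiable near $X$, and for a known $K\ge0$,

$$f(x)\le f(y)+\nabla f(y)'(x-y)+K\|x-y\|^2\qquad (x,y\in X).\tag{1}$$

Breiman and Cutler [9] use (1) to build an upper envelope for $f$, and they always evaluate at its highest point. Their theorems show how to find this point and update the envelope exactly when $X$ is a polytope. They give no bound on the number of evaluations. Bounds of order $\epsilon^{-m/2}$ are now known for smooth functions [19], and a constant function shows that this order is needed when $K>0$ and $X$ has interior points.

We determine how common slow behavior can be. Every *tilt* $f_a(x)=f(x)+a'x$ satisfies (1) with the same $K$. Let $N(a,\epsilon)$ be the number of evaluations the unmodified algorithm takes on $f_a$, with the worst starting point and the worst resolution of ties. Let $\Gamma$ be the convex hull of $\{2Kx-\nabla f(x):x\in X\}$, and let $L>0$ bound its diameter.

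Our first result is that for every convex body $A$ and $0<\epsilon\le LD$,

$$\int_A N(a,\epsilon)^2\,da\le C^m\operatorname{vol}(A+\Gamma)\,\log^2(4LD/\epsilon),\tag{2}$$

where $C$ is an absolute constant. The second concerns the exponent

$$\kappa(a)=\limsup_{\epsilon\to0}\frac{\log N(a,\epsilon)}{\log(1/\epsilon)}.$$

For $0<\alpha\le m/2$, write $2\alpha=k+\theta$ with $k$ an integer and $0\le\theta<1$. Then the Hausdorff dimension of the hard tilts satisfies

$$\dim\{a:\kappa(a)\ge\alpha\}\le s(\alpha):=m-k-\frac{2\theta}{1+\theta}.\tag{3}$$

Neither result needs second derivatives, a nondegenerate maximum, or a maximum in the interior of $X$.

Section 2 reviews earlier work and gives a one-dimensional example. We prove (2) in section 3 and (3) in section 4. Section 5 gives matching lower bounds for all certifying methods when $K>0$. The value $s(\alpha)$ is attained for every $\alpha$. For functions with $2K$-Lipschitz gradient on a well-rounded domain, and a small uniform random tilt, we also find the optimal $q$th mean of the cost for each $q\ge1$, up to a factor exponential in $m$.

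The results describe the family $f_a$, and promise nothing beyond the worst case for a prescribed member of it. The constants are large. We do not claim that the dependence on $L$ is optimal when $L$ is much greater than $KD$.

## 2. Background

### 2.1 The Algorithm and Earlier Bounds

The algorithm follows the scheme of Piyavskii [20] and Shubert [22]. After evaluations of $f_a$ and its gradient at $x_1,\dots,x_n$, put

$$h_i(x)=f_a(x_i)+\nabla f_a(x_i)'(x-x_i)+K\|x-x_i\|^2,\qquad B^{(n)}=\min_{i\le n}h_i.$$

The optimal value $V(a)=\max_X f_a$ lies between $\underline f_n=\max_{i\le n}f_a(x_i)$ and $\bar f_n=\max_XB^{(n)}$. We stop if $\bar f_n-\underline f_n\le\epsilon$, omitting the additional relative test of [9]. Otherwise $x_{n+1}$ is any maximizer of $B^{(n)}$.

Baritompa and Cutler [4] accelerated the method, and Blanquero and Carrizosa [6] extended it to differences of convex functions. The closest complexity result known to us is that of Pirani [19]. For a twice continuously differentiable convex component whose Hessian ranges span $d\le m$ dimensions, it gives $O(\epsilon^{-d/2})$ iterations. For Lipschitz envelopes, Bouttier et al. [8] and Bachoc et al. [3] bound the cost by packing numbers of near-optimal sets. We borrow their division into dyadic levels.

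Second-order covering methods are known to have logarithmic cost at nondegenerate maxima of smooth functions; see Du and Kearfott [10] and Dym [12]. Second-order growth is also known to be typical under tilting, by Alexandrov's theorem applied to $V$; see also [7]. These facts do not give a moment bound, and under (1) alone the iterates need not be well separated in Euclidean distance. Averaging over perturbations of a worst-case input is the smoothed analysis of Spielman and Teng [23]. Beier and Vöcking [5] applied it to discrete problems, and Cortild and Cartis [25] to continuous ones.

A classical relative of (3) says that a convex function has a subdifferential of dimension at least $k$ only on a set of dimension at most $m-k$ [1]. Applied to $V$, this controls exact maximizers. The cost of the algorithm depends on approximate maximizers at every scale.

### 2.2 One-dimensional Illustration

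Let $X=[0,1]$ and $K>0$. Informally, an interval on which $f_a$ is within $\epsilon$ of its maximum must be sampled with spacing about $\sqrt{\epsilon/K}$. For $f=0$ this interval has length $\min(1,\epsilon/|a|)$. The square of the resulting count has a bounded integral over $|a|\le1$ as $\epsilon\to0$, and no higher power does. This suggests (2).

The next example suggests (3), and will be used in section 5.

**Proposition 2.1 (a Cantor set of hard tilts).** *Let $K>0$ and $0<\theta<1$. There are a concave $w:\mathbb R\to\mathbb R$ with $K$-Lipschitz derivative and a set $\mathcal C$ of dimension $(1-\theta)/(1+\theta)$ with the following property. For $a\in\mathcal C$ and $0<\epsilon\le K$, the function $w(x)+ax$ is within $\epsilon$ of its maximum on an interval $J\subset[0,1]$ of length at least $\frac14(\epsilon/K)^{(1-\theta)/2}$.*

*Proof.* Put $\gamma=(1-\theta)/(1+\theta)$ and $\lambda=2^{-1/\gamma}<1/2$. Let $\mathcal C_0\subset[0,1]$ be the symmetric Cantor set whose $l$th stage consists of $2^l$ intervals of length $\lambda^l$. It has dimension $\gamma$ [16], and its Cantor function $\chi$ rises by $2^{-l}$ on each of these intervals.

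The map $\tau(t)=(t+\chi(t))/2$ is an increasing bijection of $[0,1]$ with a 2-Lipschitz inverse. Extend the inverse continuously to $\mathbb R$ by constants, and set

$$w(x)=-\frac K2\int_0^x\tau^{-1}(z)\,dz,\qquad \mathcal C=\frac K2\,\mathcal C_0.$$

For $a=Kt/2$ with $t\in\mathcal C_0$, the derivative of $w(x)+ax$ is $\frac K2(t-\tau^{-1}(x))$, so the maximum is at $\tau(t)$.

Let $J$ be the image under $\tau$ of the stage-$l$ interval containing $t$. Its length is between $2^{-l-1}$ and $2^{-l}$, and on it the derivative is at most $K\lambda^l$ in absolute value. The loss on $J$ is therefore at most $K(\lambda/2)^l=K2^{-2l/(1-\theta)}$. Take the least $l\ge0$ for which this is at most $\epsilon$. ∎

## 3. The General Bound

We sort the evaluations by the amount the envelope exceeded the function. Those with excess about $\delta$ are nearly optimal, and each is badly predicted by its predecessors. To each of them we attach a product of two convex sets, one of positions and one of slopes. Their shapes are uncontrolled, but the products are disjoint and each has volume of order $\delta^m$ at least.

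The number of evaluations is therefore bounded by an integral over positions and slopes. As a function of $a$, this integral is the result of applying two operators to an indicator function. Both operators are analytic continuations of the Fourier transform, and this is the source of the square in (2).

### 3.1 Definitions and Notation

Write $\mathbb B$ for the closed unit ball and $Z^\circ=\{v:v'z\le1\text{ for all }z\in Z\}$ for the polar of $Z$. Integrals of $N$ are upper integrals, since the proofs supply Borel majorants. In this section $C$ denotes an absolute constant.

**Definition 3.1 (system).** *A system consists of a nonempty compact $X\subset\mathbb R^m$, continuous functions $f,g:X\to\mathbb R$, a compact convex $\Gamma\subset\mathbb R^m$, and a map $p:X\to\Gamma$ such that*

$$d(x,y):=g(x)-g(y)-p(y)'(x-y)\ge0\qquad(x,y\in X).$$

Condition (1) gives a system with $g(x)=K\|x\|^2-f(x)$ and $p(x)=2Kx-\nabla f(x)$. For it, $h_i=f_a+d(\cdot,x_i)$.

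Sections 3 and 4 hold for every system, with this formula defining $h_i$. They thus also cover nonsmooth functions with bounded subgradients of $g$, the envelopes for differences of convex functions in [6, 19], and Kelley's method [14], which has $g=-f$. In every system,

$$d(x,y)+d(y,x)=(p(x)-p(y))'(x-y)\le LD.\tag{4}$$

**Definition 3.2 (chain, tight chain).** *Points $y_1,\dots,y_r\in X$ form an $(a,\delta)$-chain if $f_a(y_j)\ge V(a)-5\delta$ for all $j$, and $d(y_j,y_i)>\delta$ for all $i<j$. The chain is tight if $f_a(y_j)\ge V(a)-2\delta$ for all $j$.*

The first lemma is Dudley's packing argument [11].

**Lemma 3.1.** *For $0<\delta\le LD$, an $(a,\delta)$-chain has at most $(9LD/\delta)^{m/2}$ points.*

*Proof.* Put $z_j=y_j/D+p(y_j)/L$ and $\rho=\sqrt{\delta/(LD)}\le1$. By (4) and the inequality $\|u+v\|^2\ge4u'v$, the $z_j$ are more than $2\rho$ apart. They lie within distance 2 of $z_1$. Comparing volumes bounds their number by $((2+\rho)/\rho)^m\le(3/\rho)^m$. ∎

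**Lemma 3.2.** *Let $r(a,\delta)$ be the greatest length of a tight $(a,\delta)$-chain. Then*

$$N(a,\epsilon)\le2+\sum_\delta r(a,\delta),$$

*where $\delta$ runs over the integer powers of 2 with $\epsilon/2<\delta<LD$.*

*Proof.* For $j\ge2$ put

$$e_j=\bar f_{j-1}-f_a(x_j)=\min_{i<j}d(x_j,x_i)\le LD.$$

Since $V(a)\le\bar f_{j-1}$, we have $f_a(x_j)\ge V(a)-e_j$. So the $x_j$ with $\delta<e_j\le2\delta$, taken in order, form a tight chain. Also $\bar f_j-\underline f_j\le e_j$. Hence $e_j>\epsilon$ for every evaluation other than the first and the last. ∎

In particular $N(a,\epsilon)=O(\epsilon^{-m/2})$, so $\kappa(a)\le m/2$ for all $a$.

### 3.2 Three Inequalities

The next proof uses the analytic-family device of complex interpolation, as in Stein [24].

**Lemma 3.3 (operator bound).** *Let $U,W\subset\mathbb R^m$ be Borel sets, and let $\phi_1,\phi_2$ be real Borel functions on them with*

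$$G(x,y):=\phi_1(x)+\phi_2(y)-x'y\ge0\quad\text{on }U\times W.$$

*For $t>0$, the integral operator with kernel $e^{-tG}$ has norm at most $(2\pi/t)^{m/2}$ from $L^2(U)$ to $L^2(W)$.*

*Proof.* Let $\xi,\zeta$ be bounded nonnegative Borel functions of bounded support on $U,W$. For $\operatorname{Re}z\ge0$ put

$$\Phi(z)=z^{m/2}\int_W\int_Ue^{-zG(x,y)}\xi(x)\zeta(y)\,dx\,dy,$$

using the principal branch. Since $G\ge0$, this function is continuous on the closed half-plane, holomorphic inside, and $O(|z|^{m/2})$.

Let $z=i\tau$ with $\tau\ne0$ real. The factors $e^{-i\tau\phi_1}$ and $e^{-i\tau\phi_2}$ have modulus one. By Plancherel's theorem the remaining kernel $e^{i\tau x'y}$ has operator norm at most $(2\pi/|\tau|)^{m/2}$. Thus

$$|\Phi(z)|\le(2\pi)^{m/2}\|\xi\|_2\|\zeta\|_2$$

on the imaginary axis. By the Phragmén–Lindelöf principle for functions of polynomial growth, the same bound holds throughout the half-plane. Take $z=t$. Monotone convergence extends the bound to all nonnegative $\xi,\zeta\in L^2$, which suffices because the kernel is positive. ∎

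**Lemma 3.4.** *Let $u:\mathbb R^m\to[0,\infty)$ be convex, let $\delta>0$ and $u(y)\le\beta\delta$, and put $S=\{u\le(\beta+1)\delta\}$. If $v\in\delta(S-S)^\circ$, then*

$$u(z)\ge v'(z-y)-\delta\quad\text{for all }z\in\mathbb R^m.$$

*Proof.* For $z\in S$ the right side is at most 0. Otherwise $z=y+t(z_0-y)$ with $t>1$ and $u(z_0)=(\beta+1)\delta$. By convexity,

$$u(z)\ge u(y)+t\big(u(z_0)-u(y)\big)\ge t\delta\ge v'(z-y).\qquad∎$$

The third inequality combines two published results. Rogers and Shephard [21] proved that $\operatorname{vol}(S-S)\le\binom{2m}{m}\operatorname{vol}(S)\le4^m\operatorname{vol}(S)$ for every convex body $S$. Kuperberg's form of the Bourgain–Milman theorem [15] gives $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\ge\pi^m/m!$ for every convex body $Z=-Z$. Hence

$$\operatorname{vol}(S)\operatorname{vol}\big((S-S)^\circ\big)\ge(\pi/4)^m/m!.\tag{5}$$

### 3.3 Counting the Evaluations

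Fix a convex body $A$ of tilts. For $x\in\mathbb R^m$ and $a\in A$ define

$$\phi(x)=\max_{b\in A}\big(b'x-V(b)\big),\qquad E(x,a)=\phi(x)+V(a)-a'x\ge0.$$

The function $\phi$ is finite and convex. Since $\phi\le-f$ on $X$,

$$E(x,a)\le V(a)-f_a(x)\qquad(x\in X).\tag{6}$$

Let $R=\max_X\|x\|$, so that $V$ is $R$-Lipschitz. Trying $b=a+\rho x/\|x\|$ in the definition of $\phi$ gives

$$E(x,a)\ge\rho(\|x\|-R)\qquad\text{if }a+\rho\mathbb B\subset A.\tag{7}$$

**Theorem 3.1 (length of chains).** *For every system, every convex body $A$ and every $\delta>0$, there is a Borel function $P_\delta\ge0$ on $A$ such that*

*(i) every $(a,\delta)$-chain with $a$ interior to $A$ has at most $P_\delta(a)$ points;*

*(ii) $\|P_\delta\|_{L^2(A)}\le4000^m\operatorname{vol}(A+\Gamma)^{1/2}$.*

*Proof.* For $y\in X$ let $\ell_y(x)=g(y)+p(y)'(x-y)$. The formula $g=\sup_y\ell_y$ extends $g$ to a finite convex function on $\mathbb R^m$. Put

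$$\psi=g+\phi,\qquad \psi^*(b)=\sup_z\big(b'z-\psi(z)\big),\qquad H=\{\psi^*<\infty\}.$$

The set $H$ is Borel, and $H\subset A+\Gamma$ because $\psi(z)\le\psi(0)+\max_{b\in A+\Gamma}b'z$. For $b\in H$ let $F(x,b)=\psi(x)+\psi^*(b)-b'x\ge0$. With $t=m/(14\delta)$, define

$$P_\delta(a)=m!\Big(\frac{52e}{\pi\delta}\Big)^m\int_{\mathbb R^m}e^{-tE(x,a)}\int_He^{-tF(x,b)}\,db\,dx.$$

Apply Lemma 3.3 first to $F$ and then to $E$. This gives

$$\|P_\delta\|_{L^2(A)}\le m!\Big(\frac{52e}{\pi\delta}\Big)^m\Big(\frac{28\pi\delta}{m}\Big)^m\operatorname{vol}(H)^{1/2}\le(1456e)^m\operatorname{vol}(A+\Gamma)^{1/2},$$

which proves (ii).

For (i), let $y_1,\dots,y_r$ be a chain and write $\ell_j=\ell_{y_j}$. The function

$$u_j=(g-\ell_j)+E(\cdot,a)$$

is a sum of two nonnegative convex functions. It equals $\psi$ minus an affine function of slope $b_j=p(y_j)+a$. By (6), $u_j(y_j)\le5\delta$. By this and (7), $S_j=\{u_j\le6\delta\}$ is a convex body. Put

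$$T_j=y_j+\tfrac1{13}(S_j-y_j),\qquad Q_j=\delta(S_j-S_j)^\circ.$$

By (5), $\operatorname{vol}(T_j)\operatorname{vol}(Q_j)\ge(\pi\delta/52)^m/m!$.

We claim that the $T_j$ are disjoint. Let $i<j$. The convex function $g-\ell_i$ vanishes at $y_i$ and is at most $6\delta$ on $S_i$. Therefore

$$\ell_j-\ell_i\le g-\ell_i\le6\delta/13\quad\text{on }T_i.$$

On the other hand, the affine function $\ell_j-\ell_i$ equals $d(y_j,y_i)>\delta$ at $y_j$, and on $S_j$ it is at least $\ell_j-g\ge-6\delta$. So on $T_j$ it exceeds $12\delta/13-6\delta/13=6\delta/13$. This proves the claim.

Now let $x\in T_j$ and $v\in Q_j$. By Lemma 3.4,

$$\psi(x)+\psi^*(b_j+v)-(b_j+v)'x=\sup_z\big[u_j(x)-u_j(z)+v'(z-x)\big]\le u_j(x)+\delta+v'(y_j-x)\le8\delta.$$

Thus $b_j+v\in H$ and $F(x,b_j+v)\le8\delta$. Also $E(x,a)\le u_j(x)\le6\delta$. So $e^{-t(E+F)}\ge e^{-m}$ on each of the disjoint sets $T_j\times(b_j+Q_j)$. Each of these sets contributes at least 1 to $P_\delta(a)$. ∎

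**Theorem 3.2 (mean square bound).** *For every system, every convex body $A$ and $0<\epsilon\le LD$, inequality (2) holds.*

*Proof.* The sum in Lemma 3.2 has at most $\log_2(4LD/\epsilon)$ terms. Apply Theorem 3.1 to each, and use the triangle inequality in $L^2(A)$. The constant term is absorbed because $\operatorname{vol}(A)\le\operatorname{vol}(A+\Gamma)$. ∎

**Corollary 3.1 (moments).** *Let $a$ be uniform on a ball of radius $\sigma\le L$, let $0<\epsilon\le\sigma D$, and write $\|N\|_q=(\mathbb E\,N(a,\epsilon)^q)^{1/q}$. Then*

$$\|N\|_q\le\begin{cases}(CL/\sigma)^{m/2}\log(2\sigma D/\epsilon),&1\le q\le2,\\[2pt] C_q\,(CL/\sigma)^{m/2}(\sigma D/\epsilon)^{m(1/2-1/q)},&2<q<\infty,\end{cases}$$

*where $C_q$ depends only on $q$.*

*Proof.* For this ball $A$ we have $\operatorname{vol}(A+\Gamma)\le(2L/\sigma)^m\operatorname{vol}(A)$, so $\|P_\delta\|_2\le(CL/\sigma)^{m/2}$. By Lemma 3.1 we may truncate $P_\delta$ at $(9LD/\delta)^{m/2}$. In Lemma 3.2, the terms with $\delta\ge\sigma D$ then total at most $4(9L/\sigma)^{m/2}$. There are at most $\log_2(4\sigma D/\epsilon)$ other terms. This proves the first bound.

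For $q>2$,

$$\|P_\delta\|_q\le\|P_\delta\|_2^{2/q}\|P_\delta\|_\infty^{1-2/q}\le(CL/\sigma)^{m/2}(\sigma D/\delta)^{m(1/2-1/q)}.$$

Summing this geometric series over $\delta>\epsilon/2$ proves the second. ∎

**Corollary 3.2 (almost every tilt).** *For every $\eta>0$ and almost every $a\in\mathbb R^m$,*

$$N(a,\epsilon)=o\big(\log(1/\epsilon)\,(\log\log(1/\epsilon))^{1/2+\eta}\big).$$

*Proof.* Put $\epsilon_l=2^{-2^l}$. By (2), the squares of $N(a,\epsilon_l)/(2^ll^{1/2+\eta})$ have summable integrals over any ball. These ratios therefore tend to 0 almost everywhere. Monotonicity of $N$ in $\epsilon$ handles the intermediate values. ∎

## 4. Detailed Description of the Hard Tilts

A long chain for $a$ remains a chain for all tilts in an ellipsoid around $a$. If the ellipsoid is wide, it carries a large part of $\int P_\delta^2$. If it is narrow, then $\phi$ is nearly affine on a large set, and this gives a long chain in a second system. The function $s(\alpha)$ comes from balancing the two cases.

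**Theorem 4.1 (dimension bound).** *For every system and $0<\alpha\le m/2$, inequality (3) holds.*

*Proof.* The function $s$ is continuous. It is therefore enough to fix $0<\alpha<m/2$, $\eta>0$ and a closed ball $A_0$, and to show that $\{a\in A_0:\kappa(a)>\alpha+\eta\}$ has dimension at most $s=s(\alpha)$. Note that now $k\le m-1$ and $s>0$. Put $A=A_0+2\mathbb B$. In this proof the positive constants $c,C$ may depend on $m$, $A$ and the system, but not on $a$ or $\delta$.

For $\delta=1,\frac12,\frac14,\dots$ let

$$Y_\delta=\{a\in A_0:r(a,\delta)\ge\delta^{-\alpha-\eta}\}.$$

By Lemmas 3.1 and 3.2, a point of $A_0$ lying in only finitely many $Y_\delta$ has $\kappa(a)\le\alpha+\eta$. We shall cover $Y_\delta$ by balls of radius at most $5\sqrt\delta$ such that the $s$th powers of the radii sum to at most $C\delta^\eta$. These bounds are summable over $\delta$. The points lying in infinitely many $Y_\delta$ then have $s$-dimensional Hausdorff measure zero, as required.

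*(A measure on the tilts.)* Form a second system with domain $\tilde X=(R+3)\mathbb B$ and

$$\tilde f=-\phi,\qquad \tilde g(x)=\|x\|^2,\qquad \tilde p(x)=2x.$$

It has $\tilde d(x,y)=\|x-y\|^2$. For $b\in A$ its optimal value is at most $V(b)$, so the loss at $x\in\tilde X$ is at most $E(x,b)$. Thus points of $\tilde X$ that satisfy $E(x,b)\le5\delta$ and are more than $\sqrt\delta$ apart form a $(b,\delta)$-chain in this system.

Let $P$ and $\tilde P$ be the functions that Theorem 3.1 gives for the two systems at level $\delta$. The measure $\nu$ on $A$ with density $P^2+\tilde P^2$ has total mass at most $C$.

*(Persistence of chains.)* Fix $a\in Y_\delta$ and a tight chain $y_1,\dots,y_r$ with $r\ge\delta^{-\alpha-\eta}$. Put

$$S=\{x:E(x,a)\le3\delta\},\qquad Z=S+\sqrt\delta\,\mathbb B,\qquad Q=\delta(Z-Z)^\circ.$$

By (7), $S\subset\tilde X$. Hence $c\delta\mathbb B\subset Q\subset\sqrt\delta\,\mathbb B$, and $a+Q$ lies in the interior of $A$.

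Let $v\in Q$. By (6), $E(y_j,a)\le2\delta$. So (6) and Lemma 3.4 give, for every $z\in X$,

$$V(a)-f_a(z)\ge E(z,a)\ge v'(z-y_j)-\delta.$$

Maximizing $f_{a+v}(z)$ over $z$, we obtain

$$V(a+v)\le V(a)+v'y_j+\delta.\tag{8}$$

It follows that $f_{a+v}(y_j)\ge V(a+v)-3\delta$. The $y_j$ therefore form an $(a+v,\delta)$-chain, and

$$P\ge\delta^{-\alpha-\eta}\quad\text{on }a+Q.\tag{9}$$

For $x\in S$, (8) also gives

$$E(x,a+v)\le E(x,a)+v'(y_1-x)+\delta\le5\delta.$$

Take a maximal set of points of $S$ that are more than $\sqrt\delta$ apart. It is an $(a+v,\delta)$-chain in the second system, and the balls of radius $2\sqrt\delta$ about its points cover $Z$. Using the Rogers–Shephard inequality, we get $\tilde P\ge c\delta^{-m/2}\operatorname{vol}(Z-Z)$ on $a+Q$.

*(Choice of a radius.)* Since $Q$ is symmetric, John's theorem [13] gives a centered ellipsoid with $\mathcal E\subset Q\subset\sqrt m\,\mathcal E$. Its semi-axes satisfy $c\delta\le\rho_1\le\dots\le\rho_m\le\sqrt\delta$. As $Z-Z=\delta Q^\circ\supset(\delta/\sqrt m)\,\mathcal E^\circ$,

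$$\tilde P\ge c\prod_{i=1}^m\frac{\sqrt\delta}{\rho_i}\ge c\prod_{i=1}^{k+1}\frac{\sqrt\delta}{\rho_i}\quad\text{on }a+Q.\tag{10}$$

Put $\rho=\rho_{k+1}$. The set $Q\cap\rho\mathbb B$ contains an ellipsoid with semi-axes $\rho_1,\dots,\rho_k,\rho,\dots,\rho$. Its volume is therefore at least $c\rho_1\cdots\rho_k\,\rho^{m-k}$.

Integrate $P^2$ over $a+(Q\cap\rho\mathbb B)$, using (9), $\rho_i\ge c\delta$ and $2\alpha=k+\theta$. This gives

$$\nu(a+\rho\mathbb B)\ge c\,\delta^{-\eta}\,\delta^{-\theta}\rho^{m-k}.$$

Integrate $P\tilde P\le P^2+\tilde P^2$ over the same set, using (9) and (10). This gives

$$\nu(a+\rho\mathbb B)\ge c\,\delta^{-\eta}\,\delta^{(1-\theta)/2}\rho^{m-k-1}.$$

The geometric mean of these two bounds, with weights $(1-\theta)/(1+\theta)$ and $2\theta/(1+\theta)$, is

$$\nu(a+\rho\mathbb B)\ge c\,\delta^{-\eta}\rho^s.\tag{11}$$

*(Covering.)* Every $a\in Y_\delta$ is the center of a ball of radius $\rho\le\sqrt\delta$ satisfying (11). By the Vitali covering lemma [16], there is a countable disjoint subfamily whose fivefold enlargements cover $Y_\delta$. For this subfamily,

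$$\sum(5\rho)^s\le C\delta^\eta\nu(A)\le C\delta^\eta.\qquad∎$$

**Corollary 4.1 (parametric families).** *Let $W$ be a linear subspace of dimension $k<m$. For almost every $a_0\in\mathbb R^m$, every tilt $a\in a_0+W$ has $\kappa(a)\le k/2$.*

*Proof.* The set $\{\kappa>k/2\}$ is a countable union of sets of dimension less than $m-k$. Its orthogonal projection on $W^\perp$ is therefore null. ∎

## 5. Computational Behavior

### 5.1 Storage

Breiman and Cutler identify the list of envelope vertices as a main practical cost. Let $X$ be a fixed polytope. These vertices are the projections of the vertices of

$$\{(x,t):x\in X,\ t\ge\ell_{x_i}(x)\text{ for }i\le n\}\subset\mathbb R^{m+1}.$$

By McMullen's theorem [17], a polyhedron in $\mathbb R^{m+1}$ with $O(n)$ facets has $O(n^{\lceil m/2\rceil})$ vertices. By Corollary 3.2, for almost every tilt the list therefore never exceeds $(\log(1/\epsilon))^{\lceil m/2\rceil+o(1)}$ entries.

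### 5.2 Comparison with Other Methods

Let $K>0$, and let $\mathcal F_K$ be the class of functions on $\mathbb R^m$ with $2K$-Lipschitz gradient. These satisfy (1), and we may take $L=4KD$.

A *certifying method* evaluates the function and its gradient at adaptively chosen points of $X$. For every function in $\mathcal F_K$ it must return an interval of length at most $\epsilon$ that contains the maximum over $X$. It may be randomized, provided it is correct for every outcome. The following is the usual hidden-peak argument; see for example [18].

**Lemma 5.1.** *Let $f$ be concave with $K$-Lipschitz gradient. If a certifying method stops on $f$ after evaluations at $x_1,\dots,x_n$, then for every $z\in X$,*

$$K\min_i\|z-x_i\|^2\le4\Big(\epsilon+\max_Xf-f(z)\Big).$$

*Proof.* We have $n\ge1$, since constants may be added to $f$. Suppose $\rho=\min_i\|z-x_i\|>0$, and put

$$\omega(x)=\frac{K\rho^2}4\Big(1-\frac{\|x-z\|^2}{\rho^2}\Big)_+^2.$$

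This function has a Lipschitz gradient, and its Hessian eigenvalues lie in $[-K,2K]$ almost everywhere. Those of $f$ lie in $[-K,0]$, so $f+\omega\in\mathcal F_K$.

Both $\omega$ and $\nabla\omega$ vanish at every $x_i$, so the method returns the same interval for $f$ and $f+\omega$. Hence $f(z)+K\rho^2/4\le\max_Xf+\epsilon$. ∎

**Theorem 5.1 (the dimension is attained).** *Let $K>0$, $X=[0,1]^m$ and $0<\alpha\le m/2$. There are $f\in\mathcal F_K$, a constant $c>0$ and a set $Y$ of dimension $s(\alpha)$ such that every certifying method uses at least $c(K/\epsilon)^\alpha$ evaluations on $f_a$, for all $a\in Y$ and $0<\epsilon\le K$.*

*Proof.* Lemma 5.1 applies to each $f_a$ below. It shows that the $n$ balls of radius $\rho=\sqrt{8\epsilon/K}$ about the evaluation points cover all points of $X$ at which $f_a\ge V(a)-\epsilon$.

If $\theta=0$, take $f=0$ and $Y=\{0\}^k\times\mathbb R^{m-k}$. Then $f_a$ is maximal on a $k$-dimensional face of the cube, so $n(2\rho)^k\ge1$.

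If $\theta>0$, take $w$ and $\mathcal C$ from Proposition 2.1. Let $f$ be $w$ applied to coordinate $k+1$, and let

$$Y=\{0\}^k\times\mathcal C\times\mathbb R^{m-k-1}.$$

This set has dimension $m-k-1+(1-\theta)/(1+\theta)=s(\alpha)$. For $a\in Y$, fix the last $m-k-1$ coordinates at optimal values. Then $f_a\ge V(a)-\epsilon$ on a box $[0,1]^k\times J$, and so

$$n(2\rho)^{k+1}\ge\tfrac14(\epsilon/K)^{(1-\theta)/2}.$$

In both cases $n\ge c(K/\epsilon)^{(k+\theta)/2}$. ∎

**Theorem 5.2 (the moments are attained).** *Suppose $\mathbb B\subset X\subset2\mathbb B$, $0<\sigma\le K/32$ and $0<\epsilon\le\sigma/8$. Let $n(a)$ be the number of evaluations that a certifying method uses on $f_a$.*

*(i) If $f(x)=-\sigma\|x\|^2$, then for every $a\in\sigma\mathbb B$,*

$$n(a)\ge\frac m2\Big(\frac K{72\sigma}\Big)^{m/2}\log\frac\sigma{4\epsilon}.$$

*(ii) If $f=0$, $a$ is uniform on $\sigma\mathbb B$ and $q\ge2$, then*

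$$\|n\|_q\ge\Big(\frac K{32\sigma}\Big)^{m/2}\Big(\frac\sigma\epsilon\Big)^{m(1/2-1/q)}.$$

*Proof.* (i) The maximum is at $x_\star=a/(2\sigma)\in\frac12\mathbb B$. Write $r(z)=\|z-x_\star\|$, so that the loss at $z$ is $\sigma r(z)^2$. The shell $\sqrt{\epsilon/\sigma}\le r(z)\le\frac12$ lies in $X$. Under the measure $r(z)^{-m}dz/\operatorname{vol}(\mathbb B)$ it has mass $\frac m2\log(\sigma/(4\epsilon))$.

By Lemma 5.1, each $z$ in the shell satisfies $\|z-x_i\|\le\gamma r(z)$ for some $i$, where $\gamma=\sqrt{8\sigma/K}\le\frac12$. This inequality forces $\frac23r(x_i)\le r(z)\le2r(x_i)$. For a given $i$, the points satisfying it therefore lie in a ball of radius $2\gamma r(x_i)$ and have mass at most $(3\gamma)^m$. Dividing the mass of the shell by this number gives (i).

(ii) With probability $(\epsilon/(4\sigma))^m$ we have $\|a\|\le\epsilon/4$. In that case $f_a\ge V(a)-\epsilon$ on all of $X$. By Lemma 5.1, $n(a)$ balls of radius $\sqrt{8\epsilon/K}$ then cover $\mathbb B$. Thus

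$$\|n\|_q\ge\Big(\frac K{8\epsilon}\Big)^{m/2}\Big(\frac\epsilon{4\sigma}\Big)^{m/q},$$

which gives (ii). ∎

In the setting of Theorem 5.2 we may take $L=16K$, and $2\le D\le4$. Both bounds of Corollary 3.1 are then matched, apart from $C_q$ and the $m$th power of an absolute constant. In this sense the algorithm of [9] is optimal on $\mathcal F_K$ for all moments at once, although it is told neither $\sigma$ nor $q$.
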